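# WEAK ASYMPTOTIC REGULARITY OF THE PROX-TIKHONOV AND HALPERN METHODS WITHOUT A WEAKLY CONTINUOUS DUALITY MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prox-Tikhonov method for an accretive operator, with steps tending to zero, and the Halpern-type method for a nonexpansive mapping. The space is uniformly convex with a uniformly Gâteaux differentiable norm, and a solution is assumed to exist. Suppose that the Tikhonov parameters tend to zero, have infinite total mass, and are dominated by a fixed multiple of their local averages. We prove that the iterates then form a relatively norm compact set. Hence weak asymptotic regularity implies strong convergence, with no weak continuity of the duality mapping. The domination condition cannot be dropped: in $L^p[0,1]$, $1<p<\infty$, $p\ne2$, both methods can converge weakly but not strongly, even for linear operators. The same construction shows that these spaces fail the Blum–Hanson property.

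*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 47A35.

*Key words and phrases.* Accretive operator, prox-Tikhonov method, Halpern iteration, weak asymptotic regularity, duality mapping, Blum–Hanson property.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $\mathcal J$ denote the normalized duality mapping of $E$. An operator $A\subset E\times E$ is *accretive* if any two pairs $(x,v),(x',v')\in A$ satisfy $\langle v-v',j\rangle\ge0$ for some $j\in\mathcal J(x-x')$. We always impose the range condition
$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$
The resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive self-mappings of $C$, and their fixed points are the solutions of

$$\text{(P)}\qquad\text{find } z\in E \text{ with } 0\in Az .$$

The proximal point algorithm $x_{n+1}=J_{r_n}x_n$ for (P) may converge weakly without converging strongly (Güler [10]). To restore strong convergence, Lehdili and Moudafi [16] added a vanishing Tikhonov term. Sahu and Yao [22] studied this method in Banach spaces, in the form
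$$y_n=(1-\alpha_n)x_n+\alpha_nfx_n,\qquad x_{n+1}=T_ny_n,\tag{1.2}$$
with $T_n=J_{r_n}$. Here $x_1\in C$, $\alpha_n\in[0,1]$, and $f:C\to C$ is a contraction with constant $k<1$. When $T_n$ is one fixed nonexpansive mapping, (1.2) is the viscosity form of Halpern's iteration [11].

The standard convergence proofs in spaces such as $L^p$ rest on asymptotic regularity in norm [22, 23]. Jung [13] proved that weak asymptotic regularity, $x_{n+1}-x_n\rightharpoonup0$, is enough if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $r_n\to r>0$, and $E$ is reflexive with a weakly continuous duality mapping. His argument also applies to an arbitrary nonexpansive mapping; see [4] for earlier work of this kind. The hypothesis on $E$ admits $\ell^p$ but excludes $L^p[0,1]$ for every $p\neq2$. This leads to the following question.

*Does weak asymptotic regularity of (1.2) imply strong convergence when the duality mapping is not weakly continuous?*

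For resolvents with $\inf r_n>0$ and constant $f$, Aoyama and Toyoda [2] showed that no regularity hypothesis is needed in uniformly convex spaces with a uniformly Gâteaux differentiable norm. We therefore treat the two cases in which convergence really can fail (cf. [5, 24]):

* **(N)** $T_n=T$, where $T:C\to C$ is nonexpansive and $F:=\operatorname{Fix}(T)\neq\emptyset$. In this case we put $r_n=1$.
* **(R)** $T_n=J_{r_n}$ with $r_n\to0$, where $A$ is accretive, satisfies (1.1), and $F:=A^{-1}0\ne\emptyset$.

Put $t_1=0$ and $t_{n+1}=t_n+r_n$, and define
$$x(t)=x_n,\qquad \mu(t)=\alpha_n/r_n\qquad\text{for } t_n\le t<t_{n+1}.$$
Thus $\mu$ is the Tikhonov parameter of [16]. We use the conditions

* **(D1)** $\alpha_n/r_n\to0$;
* **(D2)** $\sum_n\alpha_n=\infty$;
* **(D3)** there is $K\geq1$ such that, for infinitely many $H\in\mathbb N$,
$$\int_0^\infty\Big(\mu(t)-\frac KH\sum_{j=1}^H\mu(t+j)\Big)^+dt<\infty .$$

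Conditions (D1) and (D2) give $\alpha_n\to0$ and $t_n\to\infty$. Condition (D3) permits arbitrary oscillation within a bounded factor. In case (N), for example, it holds whenever $c/n\le\alpha_n\le c'/n$ with $c>0$.

We call $\{x_n\}$ *weakly asymptotically regular* if $x(t+h)-x(t)\rightharpoonup0$ as $t\to\infty$, for every $h>0$. In case (N) this is the usual notion. In case (R) it holds, for instance, if $(x_{n+1}-x_n)/r_n\rightharpoonup0$.

In this paper we answer the question in two parts.

1. Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm; in case (N), uniform smoothness alone also suffices. Under (D1)–(D3), the sequence $\{x_n\}$ is relatively norm compact (Theorem 3.1). Consequently it converges strongly if and only if it is weakly asymptotically regular (Theorem 3.2).
2. Under (D1) and (D2) alone, the answer is negative in $L^p[0,1]$ for every $p\in(1,\infty)\setminus\{2\}$, in both cases. Oscillation by a factor that tends to infinity arbitrarily slowly already produces a counterexample (Theorem 3.7).

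The counterexample uses an isometry of $L^p[0,1]$ whose powers tend weakly to zero, while their averages along a subsequence do not tend strongly to zero. This answers in the negative the question, recorded as open in [9, 15], whether $L^p$ has the Blum–Hanson property (Corollary 3.8).

## 2. Preliminaries and lemmas

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Throughout this section we assume:

**(E)** $E$ is uniformly convex and has a uniformly Gâteaux differentiable norm. In case (N), $E$ may instead be uniformly smooth.

The first five lemmas are known.

**Lemma 2.1** ([25]). *The mapping $\mathcal J$ is single-valued, and*
$$\|x\|^2+2\langle y,\mathcal Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,\mathcal J(x+y)\rangle .$$
*It is norm-to-weak\* uniformly continuous on bounded sets. Hence, if $B\subset E$ is bounded and $G\subset E$ is compact, then $\sup_{g\in G}|\langle g,\mathcal Jx-\mathcal Jx'\rangle|\to0$ as $\|x-x'\|\to0$ with $x,x'\in B$.*

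**Lemma 2.2** ([27]). *Let $s_n\geq0$ and $s_{n+1}\le(1-\beta_n)s_n+\beta_n\delta_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3** ([21, 26]). *There is a nonexpansive retraction $Q:C\to F$ such that $\langle u-Qu,\mathcal J(z-Qu)\rangle\le0$ for all $u\in C$ and $z\in F$.*

We denote by $q$ the fixed point of the contraction $Qf$. Then $q\in F$ and
$$\langle fq-q,\mathcal J(z-q)\rangle\le0\qquad\text{for all } z\in F.\tag{2.1}$$

**Lemma 2.4** ([7, 8]). *For every probability measure $\nu$, the Bochner space $L^2(\nu;E)$ is uniformly convex or uniformly smooth. In particular it is reflexive, and every nonexpansive self-mapping of a nonempty bounded closed convex subset of it has a fixed point.*

In case (R) we write $D=\overline{D(A)}$. The next lemma collects results of Crandall–Liggett, Kobayashi and Bénilan.

**Lemma 2.5** (see [17]). *In case (R) there is a strongly continuous semigroup $\{S(t)\}$ of nonexpansive self-mappings of $D$ such that, for $z\in D$ and $t\ge0$:*

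(i) *$J_{s_m}\cdots J_{s_1}z\to S(t)z$ as $\max_i s_i\to0$ and $\sum_i s_i\to t$;*

(ii) *for every $(y,v)\in A$,*
$$\|S(t)z-y\|^2\le\|z-y\|^2-2\int_0^t\langle v,\mathcal J(S(s)z-y)\rangle\,ds .$$

We also need three standard facts, whose short proofs we include.

**Lemma 2.6.** *In case (R) the following hold.*

(i) *If $V_i:C\to C$ are nonexpansive, then $\{z\in C:V_iz\to z\}$ is closed and convex.*

(ii) *There is a nonexpansive retraction $R:C\to D$.*

(iii) *If $Z\subset D$ is compact, convex and invariant under every $S(t)$, then $J_rZ\subset Z$ for all $r>0$. In particular, every common fixed point of the $S(t)$ lies in $F$.*

*Proof.* (i) The set is clearly closed. Let $z,z'$ belong to it and let $w=(z+z')/2$. Both $\limsup\|V_iw-z\|$ and $\limsup\|V_iw-z'\|$ are at most $\|z-z'\|/2$. Uniform convexity gives $V_iw\to w$.

(ii) Since $\|J_rz-z\|\le r\|v\|$ for $(z,v)\in A$, we have $D=\{z\in C:J_{1/i}z\to z\}$. By (i), $D$ is convex, hence weakly closed. Let $Rz$ be the weak limit of the bounded sequence $\{J_{1/i}z\}$ along a fixed free ultrafilter.

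(iii) Fix $x\in Z$, and put $y=J_rx$ and $v=(x-y)/r\in Ay$. For $t>0$ the contraction principle gives $z_t\in Z$ with $(t+r)z_t=tx+rS(t)z_t$, that is, $S(t)z_t-z_t=\frac tr(z_t-x)$. By Lemmas 2.1 and 2.5(ii),
$$\frac1r\langle z_t-x,\mathcal J(z_t-y)\rangle\le-\frac1t\int_0^t\langle v,\mathcal J(S(s)z_t-y)\rangle\,ds .$$
Let $t\to0$ along a sequence for which $z_t\to z\in Z$. We obtain
$$\|z-y\|^2=\langle z-x+rv,\mathcal J(z-y)\rangle\le0,$$
so $y\in Z$. □

In case (R) we put $T=S(1)R$. Thus, in both cases, $T$ is a nonexpansive self-mapping of $C$. A point $z\in C$ is *recurrent* if $\liminf_n\|T^nz-z\|=0$. In case (R) this means that $z\in D$ and $\liminf_n\|S(n)z-z\|=0$. The recurrent points form a closed set.

The last part of the next proof follows the analysis of limit sets in [6].

**Lemma 2.7.** *Let $C$ be separable, let $m$ be a $T$-invariant Borel probability measure on $C$, and let $0<\varepsilon<1$. There is a compact set $Z\subset C$ of recurrent points such that $m(Z)>1-\varepsilon$ and $T_nZ\subset Z$ for all $n$.*

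*Proof.* Let $z\in\operatorname{supp}m$ and $\delta>0$, and write $B(z,\delta)$ for the open ball in $C$. Since $T^n$ maps $B(z,\delta)$ into $B(T^nz,\delta)$, invariance gives
$$m(B(T^nz,\delta))\ge m(B(z,\delta))>0 .$$
Hence the orbit of $z$ has no infinite $2\delta$-separated subset, and so it is relatively compact.

By Poincaré's recurrence theorem, $B(z,\delta)$ meets $T^{-n}B(z,\delta)$ for infinitely many $n$. For these $n$ we have $\|T^nz-z\|<2\delta$. Applied to $T\times\dots\times T$ and $m\otimes\dots\otimes m$, the same argument gives simultaneous returns for any finitely many points of $\operatorname{supp}m$.

Choose a compact set $Z_0\subset\operatorname{supp}m$ with $m(Z_0)>1-\varepsilon$. Using finite nets of $Z_0$ and the nonexpansiveness of $T^n$, we obtain two facts. First, the closure $\Gamma$ of $\bigcup_{n\geq0}T^nZ_0$ is compact. Second, there are $n_i\to\infty$ such that
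$$Z_0\subset P:=\{z\in C:T^{n_i}z\to z\}.$$
The set $P$ is closed and $T$-invariant, so $\Gamma\subset P$. In case (N), take $Z=\Gamma$.

In case (R), $P$ is a convex subset of $D$ by Lemma 2.6(i), and it is invariant under every $S(t)$. For $z,z'\in P$,
$$\|z-z'\|=\lim_i\|S(n_i)z-S(n_i)z'\|\le\|S(t)z-S(t)z'\|\le\|z-z'\|.$$
So $S(t)$ is isometric on $P$, and therefore affine on $P$ by strict convexity. The set $\{S(t)z:0\le t\le1,\ z\in\Gamma\}$ is compact and invariant under the semigroup. The same then holds for its closed convex hull $Z\subset P$. Lemma 2.6(iii) gives $T_nZ\subset Z$. □

## 3. Main results

We begin with the compactness theorem, which assumes no asymptotic regularity.

**Theorem 3.1.** *Assume* (E)*, and let $\{x_n\}$ be generated by* (1.2) *in case* (N) *or* (R)*. If* (D1)–(D3) *hold, then $\{x_n\}$ is relatively norm compact, and each of its strong cluster points is recurrent.*

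*Proof.* Let $C_0$ be the smallest closed convex subset of $C$ that contains $x_1$ and $q$ and is invariant under $f$ and under $T$ (in case (R), under $f$ and all $J_r$). It lies in the ball about $q$ of radius $\max\{\|x_1-q\|,\|fq-q\|/(1-k)\}$. It is separable, because $J_rx$ is continuous in $r$.

In case (R), replace $A$ by its subset $\{(J_rx,(x-J_rx)/r):x\in C_0,\ r>0\}$, which has the same resolvents on $C_0$. We may therefore assume that $C$ is separable and has finite diameter $\Delta$. The proof has five steps.

**Step 1.** *For every $z\in C$,*
$$\limsup_{t\to\infty}\big(\|x(t+1)-Tz\|-\|x(t)-z\|\big)\le0.\tag{3.1}$$
*In case* (R)*, for every $z\in D$ and $h>0$,*
$$\limsup_{t\to\infty}\big(\|x(t+h)-S(h)z\|-\|x(t)-z\|\big)\le0.\tag{3.2}$$

Let $t\in[t_n,t_{n+1})$ and $t+h\in[t_l,t_{l+1})$. By (1.2),
$$\|x_l-T_{l-1}\cdots T_nz\|\le\|x_n-z\|+\Delta\sum_{i=n}^{l-1}\alpha_i .$$
The sum tends to zero by (D1). With $h=1$, this proves (3.1) in case (N).

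In case (R) we have $t_l-t_n\to h$, so (3.2) follows from Lemma 2.5(i). To obtain (3.1), apply (3.2) to $Rz$, and note that $\|x(t)-Rz\|\le\|x(t)-z\|$ once $x(t)\in D$.

**Step 2.** *We construct a limit measure.*

Let $\Sigma$ be the set of convex $1$-Lipschitz functions $\tau:C\to[0,\Delta]$, with the topology of pointwise convergence. It is compact and metrizable. For $Z\subset C$ write $\tau(Z)=\inf_Z\tau$. This is a Borel function of $\tau$, and it is continuous if $Z$ is compact.

Let $\sigma$ be the shift $(\tau_j)\mapsto(\tau_{j+1})$ on $\Sigma^{\mathbb Z}$. The set
$$\Omega=\{(\tau_j)\in\Sigma^{\mathbb Z}:\ \tau_{j+1}(Tz)\le\tau_j(z)\text{ for all } j\in\mathbb Z,\ z\in C\}$$
is compact, and $\sigma\Omega=\Omega$. Set $x(t)=x_1$ for $t<0$, and
$$\omega(t)=\big(\|x(t+j)-\cdot\,\|\big)_{j\in\mathbb Z}\in\Sigma^{\mathbb Z}.$$
Then $\omega(t+1)=\sigma\omega(t)$.

Put $\beta_n=(1-k)\alpha_n$. For $l<n$ and $t\in[t_l,t_{l+1})$, define
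$$\pi_n(t)=\prod_{i=l+1}^{n-1}(1-\beta_i),\qquad w_n(t)=(1-k)\mu(t)\pi_n(t),$$
and let both functions vanish for $t\ge t_n$. The function $\pi_n$ is nondecreasing on $[0,t_n)$. By (D2), $\pi_n\to0$ uniformly on bounded intervals, and
$$\int_0^\infty w_n\,dt=1-\prod_{i<n}(1-\beta_i)\to1 .$$
Let $\nu_n$ be the image of the measure $w_n(t)\,dt$ under $t\mapsto\omega(t)$.

Given any subsequence of indices, choose a further subsequence $\{n_i\}$ such that $\nu_{n_i}$ converges weak\* to a probability measure $\nu$. By (3.1), each continuous function $(\tau_{j+1}(Tz)-\tau_j(z))^+$ tends to zero along $\omega(t)$, so its $\nu$-integral is zero. Since $C$ is separable, $\nu(\Omega)=1$.

**Step 3.** *There is a $\sigma$-invariant probability measure $\bar\nu$ on $\Omega$ with $\nu\le K\bar\nu$.*

Take $H$ as in (D3), and denote the integrand there by $e_H$. Since $\pi_n$ is nondecreasing,
$$w_n(t)\le\frac KH\sum_{j=1}^Hw_n(t+j)+\pi_n(t)e_H(t)\qquad(0\le t<t_n-H).$$
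We have $\int\pi_ne_H\,dt\to0$ by dominated convergence, and $\int_{t_n-H}^{t_n}w_n\,dt\to0$ by (D1). Hence every continuous $g\ge0$ on $\Sigma^{\mathbb Z}$ satisfies
$$\int g\,d\nu\le\frac KH\sum_{j=1}^H\int g\circ\sigma^{-j}\,d\nu .$$
Let $\bar\nu$ be a weak\* cluster point of the measures $H^{-1}\sum_{j=1}^H(\sigma^{-j})_*\nu$, as $H\to\infty$ through the values allowed by (D3). It has the required properties.

**Step 4.** *For $0<\varepsilon<1$ there is a compact set $Z$ of recurrent points such that $T_nZ\subset Z$ for all $n$, and*
$$\nu\{\tau_0(Z)>\tau_0(C)\}\le\varepsilon.\tag{3.3}$$

Let $\mathcal C$ be the set of $C$-valued elements of $L^2(\bar\nu;E)$. It is convex and weakly compact. Writing $\omega=(\tau_j)$, define
$$\Psi(X)=\int_\Omega\tau_0(X(\omega))\,d\bar\nu,\qquad(\mathcal TX)(\omega)=T\big(X(\sigma^{-1}\omega)\big).$$
The functional $\Psi$ is convex and continuous on $\mathcal C$. Its minimizers therefore form a nonempty bounded closed convex set $\mathcal M$.

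Fix a dense sequence in $C$. For $\delta>0$, let $X(\omega)$ be its first term $z$ with $\tau_0(z)<\tau_0(C)+\delta$. These functions show that $\min\Psi=\int\tau_0(C)\,d\bar\nu$. Consequently
$$\tau_0(X(\omega))=\tau_0(C)\quad\bar\nu\text{-a.e., for every } X\in\mathcal M.\tag{3.4}$$

Since $\bar\nu$ is invariant, $\mathcal T$ is nonexpansive on $\mathcal C$, and
$$\Psi(\mathcal TX)=\int_\Omega\tau_1(TX(\omega))\,d\bar\nu\le\Psi(X).$$
So $\mathcal T$ maps $\mathcal M$ into itself. By Lemma 2.4 it has a fixed point $X\in\mathcal M$. The distribution $m$ of $X$ is then $T$-invariant.

Apply Lemma 2.7 to $m$ and $\varepsilon/K$. By (3.4), $\tau_0(Z)=\tau_0(C)$ for $\bar\nu$-almost every $\omega$ with $X(\omega)\in Z$. Step 3 now gives (3.3).

**Step 5.** *For this set $Z$,*
$$\limsup_i\operatorname{dist}(x_{n_i},Z)^2\le\frac{(2\Delta^2+1)\varepsilon}{1-k}.\tag{3.5}$$

Choose $z_n\in Z$ with $d_n:=\operatorname{dist}(x_n,Z)=\|x_n-z_n\|$, and put $g_n=fz_n-z_n$. Since $T_nz_n\in Z$, we have $d_{n+1}\le\|y_n-z_n\|$. Moreover,
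$$y_n-z_n=\big[(1-\alpha_n)(x_n-z_n)+\alpha_n(fx_n-fz_n)\big]+\alpha_ng_n,$$
and the bracket has norm at most $(1-\beta_n)d_n$. By Lemma 2.1,
$$d_{n+1}^2\le(1-\beta_n)d_n^2+2\alpha_n\langle g_n,\mathcal J(y_n-z_n)\rangle.\tag{3.6}$$

The vectors $g_n$ lie in the compact set $(f-I)Z$, and $\|y_n-x_n\|\to0$. By Lemma 2.1 we can fix $\theta\in(0,1)$ such that, for all large $n$,
$$2\langle g_n,\mathcal J(y_n-z_n)\rangle\le2\langle g_n,\mathcal J(x_n-z_n-\theta g_n)\rangle+\varepsilon.\tag{3.7}$$
The set $Z_\theta=\{(1-\theta)z+\theta fz:z\in Z\}$ is a compact subset of $C$, and
$$\operatorname{dist}(x_n,Z_\theta)^2\le\|x_n-z_n-\theta g_n\|^2\le d_n^2-2\theta\langle g_n,\mathcal J(x_n-z_n-\theta g_n)\rangle.\tag{3.8}$$

Consider the continuous function
$$G(\tau)=\frac{\tau(Z)^2-\tau(Z_\theta)^2}{\theta}\qquad(\tau\in\Sigma).$$
Since $|\tau(Z)-\tau(Z_\theta)|\le\theta\Delta$, we have $G\le2\Delta^2$. Also $G(\tau)\le0$ whenever $\tau(Z)=\tau(C)$. So (3.3) gives $\int G(\tau_0)\,d\nu\le2\Delta^2\varepsilon$.

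By (3.6)–(3.8), for all large $n$,
$$d_{n+1}^2\le(1-\beta_n)d_n^2+\frac{\beta_n}{1-k}\big(G(\|x_n-\cdot\,\|)+\varepsilon\big).$$
Iterating this inequality and using the definition of $\nu_n$, we get
$$d_n^2\le\frac1{1-k}\int\big(G(\tau_0)+\varepsilon\big)\,d\nu_n+o(1).$$
Taking $n=n_i\to\infty$ proves (3.5).

Since $\varepsilon$ is arbitrary and $Z$ is compact, (3.5) shows that $\{x_{n_i}\}$ is totally bounded. Thus every subsequence of $\{x_n\}$ has a convergent subsequence. By (3.5), its limit lies in the closure of the set of recurrent points, and this set is closed. □

We can now give the positive answer to the question of Section 1.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the following are equivalent:*

(a) *$\{x_n\}$ converges strongly to the point $q\in F$ in* (2.1);

(b) *$\{x_n\}$ converges weakly;*

(c) *$\{x_n\}$ is weakly asymptotically regular;*

(d) *every strong cluster point of $\{x_n\}$ belongs to $F$.*

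*Proof.* The implications (a)⇒(b)⇒(c) are clear.

Assume (c), and let $x(s_i)\to z$ with $s_i\to\infty$. In case (N), (3.1) gives $x(s_i+1)\to Tz$, so $Tz=z$. In case (R), we have $z\in D$, and (3.2) gives $x(s_i+h)\to S(h)z$. Thus $S(h)z=z$ for every $h>0$, and $z\in F$ by Lemma 2.6(iii). This proves (d).

Assume (d). By Theorem 3.1, (2.1) and $\|y_n-x_n\|\to0$,
$$\limsup_n\langle fq-q,\mathcal J(y_n-q)\rangle\le0 .$$
Inequality (3.6) also holds for $Z=\{q\}$, so Lemma 2.2 gives (a). □

The regularity can also be checked on the unregularized dynamics.

**Corollary 3.3.** *Assume the hypotheses of Theorem 3.1. In case* (N)*, suppose that $T^{n+1}z-T^nz\rightharpoonup0$ for all $z\in C$. In case* (R)*, suppose that $S(t+h)z-S(t)z\rightharpoonup0$ as $t\to\infty$, for all $z\in D$ and $h>0$. Then $x_n\to q$.*

*Proof.* A cluster point $z$ is recurrent, say $T^{n_i}z\to z$. Then $T^{n_i+1}z\to Tz$ in case (N), and $S(n_i+h)z\to S(h)z$ in case (R). The hypothesis gives $z\in F$, and Theorem 3.2 applies. □

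**Remark 3.4.** (1) Condition (D3) holds with $K=1$ if $\mu$ has bounded variation. It holds with $K=2$ if $\mu(t+1)/\mu(t)\to1$.

In case (N), it also holds with $K=2$ under the perturbed control condition of [13],
$$|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n,\qquad\sum\sigma_n<\infty .$$
Indeed, for each fixed $j$, this gives $\alpha_n\le(1+o(1))\alpha_{n+j}$ up to a summable term.

Unlike these three conditions, (D3) is preserved when $\mu$ is multiplied by any function lying between two positive constants.

(2) Conditions (D1)–(D3) do not by themselves force convergence. Take $E=\mathbb R$, $T=-I$, $f\equiv1$ and $\alpha_n=(2+(-1)^n)/(3n)$. Then $(-1)^nx_n\to1/2$.

(3) Suppose that $C=E$ and that errors $e_n$ are added to $y_n$, with $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$. The distance $s_n$ between the exact and inexact iterates satisfies $s_{n+1}\le(1-\beta_n)s_n+\|e_n\|$, so it tends to zero. Hence the three results above hold for the inexact method too.

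We now turn to the negative answer. Fix $1<p<\infty$ with $p\ne2$. Put $p'=p/(p-1)$ and $\phi(s)=|s|^{p-1}\operatorname{sgn}s$. Finite sequences are extended to $\mathbb Z$ by zero.

**Lemma 3.5.** *There are $\gamma>0$ and $L_0$ with the following property. For each integer $L\ge L_0$ there is $a=(a_0,\dots,a_{L-1})$, with nonzero entries and $\|a\|_p=1$, such that*

(i) *$c(l):=\sum_da_{d-l}\,\phi(a_d)$ satisfies $|c(l)|\le L^{-1/4}$ for all $l\ne0$;*

(ii) *$\|w*a\|_p\ge\gamma$ for every probability vector $w$ on $\{0,\dots,L-1\}$.*

*Proof.* Let $\xi_0,\dots,\xi_{L-1}$ be independent random variables, each equal to $1$ with probability $2^{p-1}/(1+2^{p-1})$ and to $-2$ otherwise. Then
$$\mathbb E\,\phi(\xi_d)=0,\qquad\eta:=|\mathbb E\,\xi_d|=\frac{|2^{p-1}-2|}{1+2^{p-1}}>0 .$$

For $l\neq0$, the terms of $\sum_d\xi_{d-l}\phi(\xi_d)$ are martingale differences bounded by $2^p$. Here $d$ runs in increasing order if $l>0$ and in decreasing order if $l<0$. By Azuma's inequality, the probability that one of these sums exceeds $L^{3/4}$ in modulus is at most $4L\exp(-L^{1/2}/2^{2p+1})$.

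By the law of large numbers, $|\sum\xi_d|\ge\eta L/2$ with probability tending to one. So, for large $L$, some outcome satisfies all these bounds. Put $a=\xi/\|\xi\|_p$.

Since $L\le\|\xi\|_p^p\le2^pL$, we obtain (i), and also $|\sum a_d|\ge\eta L^{1/p'}/4$. The sequence $w*a$ has the same sum as $a$ and at most $2L$ nonzero entries. Hölder's inequality gives (ii) with $\gamma=\eta/8$. □

We assemble these sequences by a weighted form of cutting and stacking. Random choices in such constructions go back to Ornstein [20]. Given integers $L_N\ge L_0$ with $L_N\to\infty$, define
$$\ell_1=1,\qquad h_N=5\ell_N,\qquad\ell_{N+1}=3L_Nh_N.\tag{3.9}$$
Note that $h_N$ depends only on $L_1,\dots,L_{N-1}$.

**Proposition 3.6.** *There are a Banach space $E$ linearly isometric to $L^p[0,1]$, a strongly continuous group $\{U_t\}$ of linear isometries of $E$, and a subspace $E_1\subset E$, such that:*

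(i) *$U_tx\rightharpoonup0$ as $|t|\to\infty$, for every $x\in E$;*

(ii) *for every $v\in E_1$, every $N$, and every probability vector $w$ on $\{0,\dots,L_N-1\}$,*
$$\Big\|\sum_lw_lU_{lh_N}v\Big\|\ge\gamma\|v\|;$$

(iii) *there is a unit vector $u\in E_1$ such that $\bar u:=\int_{-1}^0U_su\,ds$ is a nonzero element of $E_1$.*

*Proof.* **Step 1.** *The space and the group.*

Let $I_N=[-\ell_N,\ell_N]$, and regard $E_N=L^p(I_N)$ as a subspace of $L^p(\mathbb R)$. Let $a^N$ and $c_N$ be given by Lemma 3.5 for $L=L_N$. Define
$$V_N:E_N\to E_{N+1},\qquad V_Nx=\sum_da^N_d\,x(\cdot-dh_N).$$
The summands have disjoint supports, so $V_N$ is an isometry. Identify $E_N$ with $V_NE_N$, and let $E$ be the completion of $\bigcup_NE_N$. For $x\in E_N$ and $M\ge N$, write $x^M$ for the function on $I_M$ that represents $x$.

Define signs $s_N:I_N\to\{\pm1\}$ as follows. Let $s_1=1$ and
$$s_{N+1}(t+dh_N)=\operatorname{sgn}(a_d^N)\,s_N(t)\qquad(t\in I_N,\ 0\le d<L_N),$$
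with $s_{N+1}=1$ elsewhere. Order $E_N$ by the cone $\{x:s_Nx\ge0\}$. Then every $V_N$ is a lattice isometry, so $E$ is a separable abstract $L^p$-space.

This space has no atoms. Indeed, every element of $E_N$ is a finite sum of disjoint elements of arbitrarily small norm. The coordinate functional of an atom is nonzero on at most one of these, so it would vanish on every $E_N$. By the Kakutani and Carathéodory representation theorems [14], $E$ is isometric to $L^p[0,1]$.

For $M>N$, the function $x^M$ is supported in $[-\ell_M/3,\ell_M/3]$. Given $t$, take $M$ large and let $U_tx$ be the element represented by $x^M(\cdot-t)$. This does not depend on $M$, because the formula for $V_M$ commutes with translations. By density we obtain a strongly continuous group of isometries of $E$.

Assertion (iii) holds with $u=1_{[0,1]}\in E_1$.

**Step 2.** *Proof of* (ii).

The sum in (ii) is represented in $E_{N+1}$ by
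$$\sum_d(w*a^N)_d\,v^N(\cdot-dh_N).$$
The terms have disjoint supports. Hence the norm is $\|w*a^N\|_p\|v\|\ge\gamma\|v\|$.

**Step 3.** *Proof of* (i).

For $y\in L^{p'}(I_N)$, put $y^N=y$ and
$$y^{M+1}=\sum_d\phi(a_d^M)\,y^M(\cdot-dh_M)\qquad(M\ge N).$$
Since $\sum_d|a_d^M|^p=1$, we have $\|y^{M+1}\|_{p'}=\|y^M\|_{p'}$, and $\int x^{M+1}y^{M+1}=\int x^My^M$ for $x\in E_M$. So $y$ defines an element of $E^*$. These functionals form a norming subspace of $E^*$. As $E$ is reflexive, this subspace is norm dense.

It is therefore enough to consider unit vectors $x\in E_N$ and $y\in L^{p'}(I_N)$. Put
$$\psi_M(t)=\int_{\mathbb R}x^M(s-t)\,y^M(s)\,ds .$$
Then $|\psi_M|\le1$, and $\psi_M$ vanishes outside $[-2\ell_M,2\ell_M]$. For fixed $t$, we have $\langle U_tx,y\rangle=\psi_M(t)$ for all large $M$. Expanding $x^{M+1}$ and $y^{M+1}$ gives
$$\psi_{M+1}(t)=\sum_lc_M(l)\,\psi_M(t-lh_M).$$
These terms have disjoint supports, and $c_M(0)=1$. Thus $\psi_{M+1}=\psi_M$ on $[-2\ell_M,2\ell_M]$, while $|\psi_{M+1}|\le L_M^{-1/4}$ outside this interval. Consequently, for $M\geq N$,
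$$|\langle U_tx,y\rangle|=|\psi_{M+1}(t)|\le L_M^{-1/4}\qquad\text{if } 2\ell_M<|t|\le2\ell_{M+1}.$$
This proves (i). □

**Theorem 3.7.** *Let $1<p<\infty$, $p\ne2$, and $C=E=L^p[0,1]$. Let $\kappa_n\ge1$ with $\kappa_n\to\infty$. There is a null sequence $\{\lambda_n\}\subset(0,1]$ with*
$$\frac1n\le\lambda_n\le\frac{\kappa_n}n\tag{3.10}$$
*for which both of the following hold.*

(N) *There are a surjective linear isometry $T$ and a constant mapping $f$ such that the sequence* (1.2)*, with $x_1=0$ and $\alpha_n=\lambda_n$, converges weakly but not strongly.*

(R) *There are a linear m-accretive operator $A$, a constant mapping $f$, and parameters with $r_n\to0$ and $\mu=\lambda_j$ on each $[j-1,j)$, such that the sequence* (1.2) *with $x_1=0$ converges weakly but not strongly.*

*In both cases* (D1) *and* (D2) *hold, $F=\{0\}$, and the weak limit is $0$.*

*Proof.* **Step 1.** *Choice of the parameters.*

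In (3.9), choose the $L_N\geq L_0$ successively, so large that
$$L_N\ge N^2,\qquad L_N\ge N\sum_{i<N}L_i,\qquad\kappa_n\ge2N^2h_N\ \text{ for all } n\ge L_N.\tag{3.11}$$
Let $U_t$, $u$ and $\bar u$ be given by Proposition 3.6. Put $m_N=NL_Nh_N$ and $W_N=(m_N,\,m_N+L_Nh_N]$. These intervals are disjoint. Define
$$\lambda_n=\begin{cases}N/L_N&\text{if, for some }N,\ n\in W_N\text{ and }h_N\text{ divides }n,\\ 1/n&\text{otherwise.}\end{cases}$$
In the first case, $N^2h_N\le n\lambda_n\le2N^2h_N$ and $\lambda_n\le1/N$. So (3.10) holds and $\lambda_n\to0$.

**Step 2.** *Case* (N).

Take $T=U_1$ and $f\equiv\bar u$, and denote the iterates by $x_n'$. Then
$$x'_{n+1}=\sum_{l=1}^nw_{n,l}\,U_{n+1-l}\,\bar u,\qquad w_{n,l}=\lambda_l\prod_{i=l+1}^n(1-\lambda_i).$$
The weights have sum one, because $\lambda_1=1$. For each fixed $H$, the total weight of the indices $l>n-H$ tends to zero. Proposition 3.6(i) therefore gives $x_n'\rightharpoonup0$. It also gives $F=\{0\}$.

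Now let $n=m_N+L_Nh_N$. The indices $l\le m_N$ have total weight
$$\prod_{i\in W_N}(1-\lambda_i)\le e^{-N}.$$
The indices in $W_N$ that are not divisible by $h_N$ have total weight at most $L_Nh_N/m_N=1/N$. The remaining indices are $l=n-dh_N$ with $0\le d<L_N$.

Put $\delta_N=e^{-N}+1/N$. By Proposition 3.6(ii),
$$\|x'_{n+1}\|\ge\big(\gamma(1-\delta_N)-\delta_N\big)\|\bar u\| .$$
Hence $\limsup\|x_n'\|\ge\gamma\|\bar u\|>0$.

**Step 3.** *Case* (R).

Let $-A$ be the generator of $\{U_t\}$. Then $A$ is m-accretive, $S(t)=U_t$, and $A^{-1}0=\{0\}$. Take $f\equiv u$.

On $[j-1,j)$ we make $b_j$ equal steps, with $r=1/b_j$ and $\alpha=\lambda_j/b_j$. The integers $b_j\ge j$ are chosen inductively. All iterates stay in the unit ball. Write $z_j=x(j-1)$.

Starting from $z_j$, the result of $b$ such steps is
$$\Big(1-\frac{\lambda_j}b\Big)^bJ_{1/b}^bz_j+\frac{\lambda_j}b\sum_{i=1}^b\Big(1-\frac{\lambda_j}b\Big)^{i-1}J_{1/b}^iu .$$
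By Lemma 2.5(i), $\max_{i\le b}\|J^i_{1/b}z-U_{i/b}z\|\to0$ as $b\to\infty$, for each $z\in E$. So the displayed vector tends to
$$e^{-\lambda_j}U_1z_j+\lambda_j\int_0^1e^{-\lambda_js}U_su\,ds .$$
This limit is within $\lambda_j^2$ of $U_1((1-\lambda_j)z_j+\lambda_j\bar u)$. We can therefore choose $b_j$ so that
$$\|z_{j+1}-U_1((1-\lambda_j)z_j+\lambda_j\bar u)\|\le2\lambda_j^2,\qquad\max_{i\le b_j}\|J^i_{1/b_j}z_j-U_{i/b_j}z_j\|\le\frac1j .$$

The first inequality gives
$$\|z_{j+1}-x'_{j+1}\|\le(1-\lambda_j)\|z_j-x'_j\|+2\lambda_j^2 .$$
By Lemma 2.2, $\|z_j-x_j'\|\to0$. So $z_j\rightharpoonup0$, while $\|z_j\|\not\to0$.

By the second inequality, every iterate in the time interval $[j-1,j)$ is within $2\lambda_j+1/j$ of some $U_sz_j$ with $0\le s\le1$. Since $E$ is reflexive, the adjoint group is strongly continuous. Thus $\{U_s^*y:0\le s\le1\}$ is compact for each $y\in E^*$, and $\langle U_sz_j,y\rangle\to0$ uniformly in $s\in[0,1]$. Hence the whole sequence converges weakly to $0$. □

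A Banach space has the *Blum–Hanson property* (after [3]) if the following holds for every linear operator $U$ with $\|U\|\le1$: whenever $U^nx\rightharpoonup0$, we have $M^{-1}\sum_{i\le M}U^{n_i}x\to0$ for every strictly increasing sequence $\{n_i\}$.

**Corollary 3.8.** *For $1<p<\infty$, $p\ne2$, the space $L^p[0,1]$ fails the Blum–Hanson property. The failure occurs for a surjective isometry whose powers tend to zero in the weak operator topology.*

*Proof.* Take $U=U_1$ from the preceding proof, and let $\{n_i\}$ enumerate the set $\{dh_N:N\ge1,\ 1\le d\le L_N\}$ in increasing order. For $M=L_1+\dots+L_N$, (3.11) and Proposition 3.6(ii) give
$$\Big\|\frac1M\sum_{i\le M}U^{n_i}u\Big\|\ge\gamma\Big(1-\frac1N\Big)-\frac1N .$$
The right side tends to $\gamma>0$. □

**Remark 3.9.** (1) Theorem 3.2 carries the weak regularity criterion of [4] and [13, Theorem 3.4] over to spaces without a weakly continuous duality mapping, including all $L^p$ with $1<p<\infty$. It also admits steps tending to zero. The price is (D3).

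(2) On the scale (3.10) the result is exact. If $\{\kappa_n\}$ is bounded, then (D3) holds and weak convergence implies strong convergence. If $\kappa_n\to\infty$, however slowly, this implication fails in $L^p[0,1]$, $p\neq 2$, for some such parameters. We do not claim that (D3) is necessary for each individual parameter sequence.

(3) The arguments of [13, 23] apply Banach limits to a scalar sequence. Theorem 3.1 applies the Krylov–Bogolyubov averaging procedure to the whole distance functions $\|x_n-\cdot\,\|$, and then selects asymptotic centers in a stationary way. We know of no earlier version of this theorem, even in Hilbert space. The role of (D3) resembles that of positive density in the linear ergodic theorems of Jones and Lin [12].

(4) Müller and Tomilov [18] proved that $\ell^p$ has the Blum–Hanson property, and that some uniformly convex spaces do not. Akcoglu and Sucheston [1] proved the Blum–Hanson conclusion for positive contractions of $L^p$ whose powers converge weakly. Corollary 3.8 shows that positivity cannot be removed from their theorem.

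(5) In case (N), the proof of Theorem 3.1 needs only a point of $F$, Lemma 2.1, and the reflexivity and fixed point property of $L^2(\bar\nu;E)$. The recent preprint [19] asserts that every reflexive space has the fixed point property. Granting this, case (N) of Theorem 3.1 holds in every reflexive space with a uniformly Gâteaux differentiable norm. None of the results above depends on [19].
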